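# Understanding the Limits of Repeated Ridge Regression: The Query Complexity of Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component regression (PCR) fits a linear model on the eigendirections of the data that lie above a threshold. It can be computed without finding those directions, by calling a ridge regression solver repeatedly. The best such reductions were known to be optimal only among methods that evaluate a polynomial of one fixed ridge operator. How many calls does an arbitrary reduction need? We show that the answer is $\Theta(\min\{d,\gamma^{-1}\log(1/\varepsilon)\})$, where $d$ is the dimension, $\gamma$ is the relative eigengap at the threshold, and $\varepsilon$ is the accuracy. The lower bound holds in every dimension, for randomized algorithms that receive exact answers and may adaptively choose a new positive semidefinite penalty matrix at each call. Repeated self-distillation, with one penalty and weights fixed in advance, is therefore an optimal reduction until it becomes as cheap to read the whole matrix.

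## 1 Introduction

Ridge regression and PCR are two standard ways to regularize least squares. Given a design $X\in\mathbb R^{n\times d}$, labels $Y\in\mathbb R^n$ and $A:=X^\top X$, they return
$$
\theta_{\rm ridge}=(A+\lambda I)^{-1}X^\top Y,\qquad \theta_{\rm PCR}=A^\dagger P_{\ge\lambda}X^\top Y, \tag{1}
$$
where $P_{\ge\lambda}$ projects onto the eigenvectors of $A$ with eigenvalue at least $\lambda$. PCR has a statistical advantage: in random design with bounded signal-to-noise ratio, it dominates every monotone spectral filter, including ridge [15]. Ridge has a computational advantage, since it is a single linear system.

Frostig et al. [8] showed that a black-box ridge solver suffices for PCR, using $\tilde O(\gamma^{-2})$ calls when the relative eigengap at $\lambda$ is $\gamma$. Allen-Zhu and Li [1] gave a stable reduction with $\tilde O(\gamma^{-1})$ calls. Both evaluate a polynomial of $(A+\lambda I)^{-1}A$ that approximates a step function, and the degree needed for this is known [6]. A degree bound does not limit other reductions. An algorithm could randomize, change the penalty, or use the earlier answers to build an anisotropic penalty that does not commute with $A$. This leaves a basic question: *How many ridge regressions does PCR take?*

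Our starting point is the analysis of repeated self-distillation by Pareek, Du and Oh [19]. They showed that refitting ridge on signed mixtures of labels and earlier predictions gives polynomial control over the spectrum of the estimator. They also showed that ${\rm rank}(X)$ steps give full control when the singular values are distinct, and that consulting all earlier models adds nothing. Their separation between one step and many occurs on nearly flat spectra. We carry this picture over to query complexity. Self-distillation supplies the algorithm, and nearly flat spectra supply instances on which no other algorithm is faster.

**Contributions.**

- We determine the number of calls needed for PCR and for principal component projection, up to universal constants, jointly in $d$, $\gamma$ and $\varepsilon$ (Theorem 1). The rate in the upper bound is essentially known. The lower bound is, to our knowledge, the first for general reductions.
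- We show that positivity of the penalties is necessary for this lower bound (Theorem 2).
- We prove the lower bound through the problem of intersecting a known subspace with a random one (Theorem 3). The proof follows the exact posterior of the hidden subspace, and so needs dimension only linear in the number of calls. It also shows that conjugate gradients is optimal among randomized methods in every dimension (Corollary 4.1).
- For a single penalty in high dimension, we show that polynomial methods are optimal call for call, for every continuous spectral filter (Theorem 4).

## 2 Related Work

**PCR from ridge regression.** The reductions of [8, 1] tolerate inexact solvers. Jin and Sidford [14] obtained faster running times with Zolotarev's rational functions, which lead to squared systems of the form $(A-\lambda I)^2+\mu I$. They solve these with a special stochastic method. Our result shows that leaving the ridge oracle was necessary for such a reduction in the number of solves. Fernandez, Woodruff and Yasuda [7] study a different query problem, counting the kernel entries needed for ridge regression itself.

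**Self-distillation and spectral filters.** Pareek et al. [19] study the risk of repeated self-distillation in fixed design. Lecoiu, Mukherjee and Sur [16] prove its optimality among spectral shrinkage estimators in spiked models. Wu et al. [21] and Kim et al. [15] compare the risks of ridge, gradient descent and PCR. None of these works bounds the number of solver calls used by an arbitrary algorithm.

**Matrix–vector lower bounds.** Deterministic lower bounds go back to Nemirovski and Yudin [18]. For randomized algorithms, Simchowitz, El Alaoui and Recht [20] treat leading eigenvectors in polynomially large dimension. Chewi et al. [3] reduce $k$ adaptive queries to block Krylov methods when $d>k^2$. Dereziński, Epperly and Meyer [5] give tight bounds for linear systems in large dimension. Braverman et al. [2] reach a linear number of queries on very ill-conditioned instances, using the fact that the unexplored part of a Wishart matrix is again Wishart.

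We borrow the idea of a self-similar posterior from [2]. For matrix–vector products, that posterior stays rotation invariant. For ridge calls with varying penalties it does not, and controlling the resulting bias is the main step of our proof.

## 3 Problem formulation and background

### 3.1 Principal component projection and regression

The parameters $\lambda>0$, $\gamma$ and $\varepsilon$ are known, and $X$ is hidden.

**Assumption 1.** The matrix $A=X^\top X$ has no eigenvalue in $((1-\gamma)\lambda,(1+\gamma)\lambda)$.

We consider the two tasks of [8].

- **Projection.** Given $b\in\mathbb R^d$, return $\tilde b$ with $\|\tilde b-P_{\ge\lambda}b\|\le\varepsilon\|b\|$.
- **Regression.** Given $Y\in\mathbb R^n$, return $\tilde\theta$ with $\|X(\tilde\theta-\theta_{\rm PCR})\|\le\varepsilon\|Y\|$.

An algorithm solves a task if it succeeds with probability at least $2/3$ on every input satisfying Assumption 1.

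### 3.2 Ridge calls

**Assumption 2.** The algorithm accesses $X$ only through *calls*. Each call returns one of
$$
Xv,\qquad X^\top u,\qquad (A+M)^{-1}v ,
$$
for a vector and a symmetric penalty $M\succeq0$ of the algorithm's choice, with $A+M$ invertible.

Calls may depend on all earlier answers and on random bits. Answers are exact, and all other (measurable) computation is free. Ordinary ridge regression is the case $M=\mu I$. Products with $X$ have to be counted, since $d$ of them reveal $X$.

### 3.3 Repeated self-distillation

Let $H:=(A+\lambda I)^{-1}A=I-\lambda(A+\lambda I)^{-1}$ and $\theta_0:=\theta_{\rm ridge}$. Step $i$ of self-distillation fits ridge to the labels $\xi_iX\theta_{i-1}+(1-\xi_i)Y$, where $\xi_i\in\mathbb R$. This gives
$$
\theta_i=\xi_iH\theta_{i-1}+(1-\xi_i)\theta_0 ,
$$
at the cost of one call. As shown in [19], the result after $k$ steps is
$$
\theta_k=p(H)\theta_0,\qquad p(h)=\sum_{j=0}^k(\sigma_j-\sigma_{j+1})h^j,\qquad \sigma_j=\xi_k\xi_{k-1}\cdots\xi_{k-j+1}, \tag{2}
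$$
with $\sigma_0=1$ and $\sigma_{k+1}=0$. The $\sigma_j$ are the tail sums of the coefficients of $p$. Hence every polynomial of degree $k$ with $p(1)=1$ and nonzero tail sums is attained, by taking $\xi_{k-j+1}=\sigma_j/\sigma_{j-1}$.

## 4 Main results

### 4.1 Repeated self-distillation is an optimal reduction

**Theorem 1.** *There are universal constants $\gamma_0,\varepsilon_0>0$ such that the following holds for all $d\ge1$, $0<\gamma\le\gamma_0$ and $0<\varepsilon\le\varepsilon_0$. Under Assumptions 1 and 2, the number of calls needed to solve either projection or regression is*
$$
\Theta\Big(\min\Big\{d,\ \frac1\gamma\log\frac1\varepsilon\Big\}\Big). \tag{3}
$$
*Regression is solved by $O(\gamma^{-1}\log(1/\varepsilon))$ steps of self-distillation whose weights depend only on $\gamma$ and $\varepsilon$. The lower bound holds even if $n=3d$ and all eigenvalues of $A$ lie in $[0.94\lambda,1.06\lambda]$.*

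The proof is in Appendix C.

**Remark 4.1.** The hard instances are well conditioned, so a ridge call on them can be approximated to accuracy $\varepsilon$ by $O(\log(1/\varepsilon))$ products with $X$ and $X^\top$. Even so, Theorem 1 does not follow from a matrix–vector lower bound. That simulation loses the entire logarithmic factor in (3), and it does not apply to exact answers.

### 4.2 Necessity of Assumption 2

The imitation weights in (2) may have either sign, but the penalties may not. Removing this restriction changes the rate.

**Theorem 2.** *If the penalty $M=-\lambda I$ is also allowed, projection can be solved with $O(\gamma^{-1/2}\log(1/\varepsilon))$ calls.*

The proof, in Appendix D, uses one step of the classical scaled Newton iteration for the matrix sign function [13]. Thus the obstacle in Theorem 1 is the positivity of the regularizer.

### 4.3 Intersecting two subspaces is hard in every dimension

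Let $\Pi$ be a hidden orthogonal projection on $\mathbb R^d$. A *feedback query* is a pair $(E,u)$, where $u\in\mathbb R^d$ and $E$ is symmetric with $\|E\|\le1/20$. Its answer is
$$
\Pi(I-E\Pi)^{-1}u . \tag{4}
$$
The case $E=0$ is a product with $\Pi$. Suppose that $A$ is a known matrix close to $\lambda I$ plus a small multiple of $\Pi$. Then every ridge call is a single feedback query, whatever its penalty. This is how the nearly flat spectrum enters.

**Theorem 3.** *There are universal constants $c,C,d_0,g_0>0$ such that the following holds for $d\ge d_0$ and $0<g\le g_0$. There exist a fixed subspace $\mathcal Q\subset\mathbb R^d$, a fixed unit vector $b$, and a random orthogonal projection $\Pi$ with $\Pi b=b$ and ${\rm ran}\,\Pi+\mathcal Q=\mathbb R^d$ almost surely, such that, with $\mathcal K:=\mathcal Q\cap{\rm ran}\,\Pi$:*

1. *With probability at least $0.95$, we have ${\rm dist}(v,\mathcal Q)\ge g\,{\rm dist}(v,\mathcal K)$ for all $v\in{\rm ran}\,\Pi$.*
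2. *For every algorithm making at most $N\le cd$ feedback queries, with probability at least $0.9$ its output $\tilde w$ satisfies*
$$
\|\tilde w-P_{\mathcal K}b\|\ \ge\ c\,e^{-CgN}.
$$

**Proof sketch.** We choose dimensions so that $\mathcal K$ has dimension $\nu\approx gd$. After $t$ queries, the unexplored part of $\Pi$ is a uniformly random projection reweighted by $t$ determinants (Lemma B.2). The unexplored part of $\mathcal K$ again lies in the intersection of a known subspace with a random one.

We track two quantities. The first, $\alpha_t$, is the largest expected squared overlap of this intersection with a known unit vector. The second, $L_t$, is its largest expected squared overlap with the direction uncovered by one more query. Integration by parts on the rotation group bounds the effect of each determinant by $L_t$, giving $\alpha_t\lesssim(\nu+tL_t)/d$. Conversely, once a query is answered, its overlap can be expressed through a known vector, giving $L_t\lesssim\alpha_{t+1}$ up to a negligible term.

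For $t\le cd$, these two inequalities contract when run backward in time, so $L_t\lesssim\nu/d$. Each query therefore removes on average an $O(g+1/d)$ fraction of the remaining squared error. The full proof is in Appendix B.

The case $E=0$ already has a consequence for least squares, where a product with the Hessian is equivalent to a gradient query.

**Corollary 4.1.** *Let $d$ and $\kappa$ be at least a large universal constant, and let $\varepsilon\le\varepsilon_0$. Suppose a randomized algorithm, given $v$ and products with any $d\times d$ matrix $B\succ0$ of condition number at most $\kappa$, finds $\tilde z$ with $\|\tilde z-B^{-1}v\|_B\le\varepsilon\|B^{-1}v\|_B$ with probability at least $2/3$. Then it needs $\Omega(\min\{d,\sqrt\kappa\log(1/\varepsilon)\})$ products.*

This matches conjugate gradients, and it covers the range between the regimes of [2] and [5].

### 4.4 With one penalty, polynomials are optimal call for call

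The full and repeated versions of self-distillation generate the same polynomials [19]. In high dimension, this absence of gain extends to every algorithm that uses the same penalty.

**Theorem 4.** *Let $S\subset[0,1)$ be compact with at least $k+2$ points, let $\varphi:S\to\mathbb R$ be continuous, and put*
$$
e_k:=\min_{\deg p\le k}\ \max_{h\in S}|\varphi(h)-p(h)| .
$$
*Let $0<\eta<1$ and $d\ge C(k+2)^2/\eta$. For every randomized algorithm whose only access is $k$ calls $v\mapsto(A+\lambda I)^{-1}v$, there is an instance with ${\rm spec}(H)\subset S$ and $\|b\|=1$ on which, with probability at least $0.9$, the output is at distance at least $(1-\eta)e_k$ from $\varphi(H)b$.*

Horner's rule attains error $e_k$ with $k$ calls. The proof of the theorem, in Appendix E, adapts the block Krylov reduction of [3].

Theorem 4 identifies the leading constant for projection in this model. As $\varepsilon\to0$, approximating ${\rm sign}(t)$ on $a\le|t|\le1$ takes degree $(1+o(1))\log(1/\varepsilon)/{\rm artanh}(a)$ [6]. In the variable $t=2h-1$, Assumption 1 excludes the interval $(-\frac{\gamma}{2-\gamma},\frac{\gamma}{2+\gamma})$. Letting $d\to\infty$, then $\varepsilon\to0$, then $\gamma\to0$, the optimal number of single-penalty calls is $(2+o(1))\gamma^{-1}\log(1/\varepsilon)$.

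## 5 Conclusion

We determined how many ridge regressions are needed for PCR. Randomization, memory and adaptively chosen penalty matrices save at most a constant factor over the better of self-distillation and reading the matrix.

Our model does not cover solvers that reweight the samples. It also counts calls, so it does not bound the running time of methods that open up the solver. Our upper bound uses exact arithmetic, and the stable evaluation scheme of [1] is preferable in finite precision. The leading constant for varying penalties remains open.

## Appendix A. Notation and standard facts

We write $P_W$ for the orthogonal projection onto a subspace $W$, $Q:=P_{\mathcal Q}$, and $\hat y:=y/\|y\|$. The letters $c,C$ denote positive universal constants that may change from line to line. A *Haar projection* of rank $s$ in $V$ is the projection onto a uniformly random $s$-dimensional subspace of $V$. We use three published facts.

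**(F1)** [17, 10] For $a,\varepsilon\in(0,1/2)$, there is an odd polynomial $\psi$ of degree $O(a^{-1}\log(1/\varepsilon))$ with $|\psi(t)-{\rm sign}(t)|\le\varepsilon$ for $a\le|t|\le1$.

**(F2)** [11, Proposition 10.2] If $G$ is a $j\times(j+\nu)$ standard Gaussian matrix with $j,\nu\ge2$, then $\mathbb E\|G^\dagger\|_F^2=j/(\nu-1)$ and $\mathbb E\|G^\dagger\|\le \mathrm e\sqrt{j+\nu}/\nu$.

**(F3)** [4, Lemma 2.2] Let $Z$ be the squared length of the projection of a uniform unit vector in $\mathbb R^D$ onto a fixed subspace of dimension $j<D$. Then $\exp(\frac j2(1-x+\log x))$ bounds $\Pr(Z\le xj/D)$ for $0<x<1$, and bounds $\Pr(Z\ge xj/D)$ for $x>1$. The same holds for a fixed unit vector and a uniform subspace.

## Appendix B. Proof of Theorem 3

### B.1 The instance

Let $r=\lfloor d/4\rfloor$, let $\nu$ be an integer with $2\le\nu\le r/4$, and let $m=\lceil r/\nu\rceil$. Throughout, $r$ exceeds a large universal constant. In particular $2r+2m\le d$.

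Fix subspaces $F_0\subset V_0\subset\mathbb R^d$ of dimensions $r+\nu$ and $2r$, a unit vector $e\in F_0$, and orthonormal vectors $f_1,\dots,f_{2m}\in V_0^\perp$. Put $f_{2m+1}:=e$ and $f:=f_1+\dots+f_{2m}$. Define
$$
\Pi=\Pi_0+\Pi',\qquad \mathcal Q^\perp={\rm span}\{f_{2i}-f_{2i+1}:i\le m\}\oplus(V_0\cap F_0^\perp),\qquad b=f/\sqrt{2m}.
$$
Here $\Pi_0$ projects onto ${\rm span}\{f_{2i-1}+f_{2i}:i\le m\}$, and $\Pi'$ is a Haar projection of rank $r$ in $V_0$. The vectors $f_i$ form a path, whose purpose is to give $b$ a constant overlap with $\mathcal K$.

Clearly $\Pi b=b$. The space $K_0:=F_0\cap{\rm ran}\,\Pi'$ is almost surely $\nu$-dimensional and is uniformly distributed in $F_0$. Moreover
$$
\mathcal K=\{x+\langle x,e\rangle f:\ x\in K_0\}. \tag{5}
$$
Since ${\rm rank}\,\Pi-\dim\mathcal K=r+m-\nu=\dim\mathcal Q^\perp$, we have ${\rm ran}\,\Pi+\mathcal Q=\mathbb R^d$. Write $w^\star:=P_{\mathcal K}b$.

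**Lemma B.1.** *There are universal constants $C_1,c$ such that:*

*(a) With probability at least $0.95$, we have ${\rm dist}(v,\mathcal K)\le C_1(r/\nu)\,{\rm dist}(v,\mathcal Q)$ for all $v\in{\rm ran}\,\Pi$.*

*(b) With probability at least $0.98$, we have $\|P_{V_0}w^\star\|\ge c$.*

*Proof.* (a) Realize ${\rm ran}\,\Pi'$ as the range of a standard Gaussian map $G:\mathbb R^r\to V_0$. Let $G_2$ be its $(r-\nu)\times r$ block with values in $V_0\cap F_0^\perp$. The row $e^\top G$ is independent of $G_2$, and $\mathbb E\|G\|\le C\sqrt r$. By (F2) and Markov's inequality, with probability at least $0.95$,
$$
\|GG_2^\dagger\|\le Cr/\nu,\qquad \|e^\top GG_2^\dagger\|\le C\sqrt{r/\nu}.
$$
Take $v\in{\rm ran}\,\Pi$, put $\delta={\rm dist}(v,\mathcal Q)$, and write $P_{V_0}v=Ga$. Then $\|G_2a\|\le\delta$. The vector $x=G(a-G_2^\dagger G_2a)$ lies in $K_0$ and satisfies
$$
\|P_{V_0}v-x\|\le C(r/\nu)\delta,\qquad |\langle v-x,e\rangle|\le C\sqrt{r/\nu}\,\delta .
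$$
The coordinates $v_j=\langle v,f_j\rangle$ satisfy $v_{2i-1}=v_{2i}$ and $\sum_i(v_{2i}-v_{2i+1})^2\le2\delta^2$. Hence $|v_j-\langle v,e\rangle|\le\sqrt{2m}\,\delta$ for all $j$. Therefore
$$
\|v-x-\langle x,e\rangle f\|\le C(r/\nu)\delta+\sqrt{2m}\big(\sqrt{2m}+C\sqrt{r/\nu}\big)\delta\le C_1(r/\nu)\delta .
$$

(b) Let $\rho=\|P_{K_0}e\|^2$. By (5), $P_{V_0}w^\star$ minimizes $\|x\|^2+(\sqrt{2m}\langle x,e\rangle-1)^2$ over $x\in K_0$. This gives
$$
\|P_{V_0}w^\star\|=\frac{\sqrt{2m\rho}}{1+2m\rho}.
$$
By (F3), $m\rho$ lies between two positive universal constants with probability at least $0.98$. ∎

We now fix $\nu=\max\{2,\lceil C_1gr\rceil\}$, which is at most $r/4$ if $g_0$ is small. Lemma B.1(a) then gives part 1 of the theorem.

### B.2 The posterior after feedback queries

For $0\le t\le r/100$, put $s=r-t$. A *state of depth $t$* consists of:

- subspaces $F\subset V\subset\mathbb R^d$ of dimensions $s+\nu$ and $2s$;
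- an orthogonal projection $\Pi_0$ with range in $V^\perp$;
- symmetric $d\times d$ matrices $E_1,\dots,E_t$ of norm at most $1/20$.

The *law of the state* is the law of $\Pi=\Pi_0+\Pi'$, where $\Pi'$ has density proportional to
$$
\tau(\Pi)=\prod_{j=1}^t\det(I-E_j\Pi)>0
$$
with respect to a Haar projection of rank $s$ in $V$. Put $K:=F\cap{\rm ran}\,\Pi'$. Almost surely $\dim K=\nu$ and $F+{\rm ran}\,\Pi'=V$. The instance of Section B.1 is a state of depth $0$.

Fix a state and a query $(E,u)$. Let $z=(I-E\Pi)^{-1}u$, $x=P_Vz$ and $y=\Pi'z=\Pi'x$. From $z=(I-E\Pi_0)^{-1}(u+Ey)$ we obtain
$$
x=u_V+E_Vy,\qquad u_V:=P_V(I-E\Pi_0)^{-1}u,\qquad E_V:=P_V(I-E\Pi_0)^{-1}EP_V . \tag{6}
$$
The matrix $E_V$ is symmetric, with $\|E_V\|\le1/19$. The answer $\Pi z$ determines $y=P_V\Pi z$, and $y$ determines $z$ and $\Pi z=\Pi_0z+y$. Observing the answer is thus the same as observing $y$.

If $u_V=0$, then $x=y=0$ and nothing is learned. We call such a query *void*. Otherwise $y\ne0$ and $x\neq y$ almost surely, because these equalities would force $\Pi'u_V=0$ and $(I-E_V)^{-1}u_V\in{\rm ran}\,\Pi'$ respectively. For a non-void query, define
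$$
V^+=V\cap\{x,y\}^\perp,\quad F^+=P_{V^+}\big(F\cap(x-y)^\perp\big),\quad \Pi_0^+=\Pi_0+\hat y\hat y^\top,\quad E_{t+1}=E. \tag{7}
$$

**Lemma B.2.** *Let $t+1\le r/100$. For a non-void query, almost surely $y\notin F$ and (7) defines a state of depth $t+1$. Its law is the conditional law of $\Pi$ given $y$.*

*Proof.* We work in $V$ and apply the coarea formula [9] to the map $\Pi'\mapsto y$, on the full-measure open set where $y\ne0$ and $x\ne y$.

The fiber over $y$ consists of the rank-$s$ projections that fix $y$ and annihilate $x-y$. These are $\hat y\hat y^\top$ plus a projection of rank $s-1$ in $V^+$. The orthogonal group of $V^+$ acts transitively and isometrically on the fiber, so its normalized volume is the Haar law.

Differentiating $y=\Pi'(u_V+E_Vy)$ gives
$$
\dot y=(I-\Pi'E_V)^{-1}\,\dot\Pi'x .
$$
A tangent vector has the form $\dot\Pi'=D+D^\top$, where $D$ maps ${\rm ran}\,\Pi'$ to $\ker\Pi'$. Thus $\dot\Pi'x=Dy+D^\top(x-y)$. As $D$ varies, this covers exactly the hyperplane orthogonal to the unit vector $n=(2y-x)/\|x\|$. By the same group action, the normal Jacobian of $\dot\Pi'\mapsto\dot\Pi'x$ is constant on the fiber.

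An invertible linear map $J$ multiplies volume on $n^\perp$ by $|\det J|\,\|J^{-\top}n\|$. For $J=(I-\Pi'E_V)^{-1}$,
$$
J^{-\top}n=(I-E_V\Pi')n=\frac{2y-x-E_Vy}{\|x\|},
$$
which is nonzero and constant on the fiber. Hence $\Pi'\mapsto y$ is a submersion into the ellipsoid $\{y:\langle y,u_V+E_Vy-y\rangle=0\}$. Its normal Jacobian is a function of $y$ divided by $\det(I-\Pi'E_V)$.

By the coarea formula, the conditional density on the fiber is proportional to $\tau(\Pi)\det(I-\Pi'E_V)$. This is the claimed density, because
$$
\det(I-E\Pi)=\det(I-E\Pi_0)\det(I-\Pi'E_V).
$$

It remains to check $\dim F^+$. The law of $y$ is absolutely continuous on the ellipsoid, and $F$ has codimension at least $2$ in $V$. So $y\notin F$ almost surely. The vector $x-y$ is nonzero and orthogonal to ${\rm ran}\,\Pi'$, so it is not orthogonal to $F$. Therefore $F\cap(x-y)^\perp$ has dimension $s+\nu-1$. On this space $P_{V^+}$ equals $I-\hat y\hat y^\top$, which is injective since $y\notin F$. ∎

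Define the *progress* of a query as $\Delta:=\|P_K\hat y\|^2$, with $\Delta:=0$ for a void query. Let $K^+$ be the intersection in the new state. Every $w\in K$ lies in $F\cap(x-y)^\perp$, and so
$$
P_{V^+}w=w-\langle w,\hat y\rangle\hat y\in K^+,\qquad \|P_{V^+}w\|^2\ge(1-\Delta)\|w\|^2 . \tag{8}
$$

### B.3 A new direction stays away from $F$

**Lemma B.3.** *There is a universal $c_0\in(0,1/600]$ such that, for every state of depth $t\le t_*:=\lfloor c_0r\rfloor$ and every non-void query,*
$$
\Pr\big({\rm dist}(\hat y,F)<1/8\big)\le r^{-2}.
$$

*Proof.* Rescale so that $\|u_V\|=1$. By (6), $\|y\|\le19/18$ and $\|y-\Pi'u_V\|\le1/18$. Hence ${\rm dist}(\Pi'u_V,F)\ge1/5$ implies ${\rm dist}(\hat y,F)\ge13/95>1/8$.

First suppose that $\Pi'$ is Haar. Then
$$
\Pi'u_V=\beta u_V+\sqrt{\beta(1-\beta)}\,\omega,
$$
where $\beta=\|\Pi'u_V\|^2$ and $\omega$ is a uniform unit vector in $V\cap u_V^\perp$. The space $W=V\cap F^\perp\cap u_V^\perp$ has dimension at least $s-\nu-1\ge(2s-1)/3$. By (F3), with probability at least $1-Ce^{-cr}$ we have both $\beta\in[1/5,4/5]$ and $\|P_W\omega\|\ge1/2$. On this event ${\rm dist}(\Pi'u_V,F)\ge1/5$.

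Next we show that the weight $\tau$ multiplies the density of $(\beta,\omega)$ by at most $2^t$. Given $(\beta,\omega)$, a Haar $\Pi'$ is a known rank-one projection plus a Haar projection $\Pi''$ in $V\cap\{u_V,\omega\}^\perp$. To couple this with the conditional law at another value $(\tilde\beta,\tilde\omega)$, replace the rank-one term and conjugate $\Pi''$ by the reflection that exchanges $\omega$ and $\tilde\omega$. The two resulting projections $\Pi,\tilde\Pi$ differ by a matrix of rank at most $4$ and norm at most $1$. Therefore
$$
\frac{\det(I-E_j\tilde\Pi)}{\det(I-E_j\Pi)}=\det\big(I-(I-E_j\Pi)^{-1}E_j(\tilde\Pi-\Pi)\big)\le(1+1/19)^4<2 .
$$
The conditional means of $\tau$ at any two values of $(\beta,\omega)$ thus differ by a factor of at most $2^t$, as claimed.

The failure probability is at most $2^tCe^{-cr}$. This is below $r^{-2}$ when $c_0$ is small and $r$ is large. ∎

### B.4 Each query makes little progress

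For $t\le t_*$, define
$$
\alpha_t=\sup\mathbb E\|P_Kv\|^2,\qquad L_t=\sup\mathbb E\,\Delta .
$$
Both suprema run over all states of depth $t$. The first also runs over deterministic unit vectors $v$, and the second over deterministic queries.

**Lemma B.4.** *For $t\le t_*$, we have $\alpha_t\le(\nu+2tL_t)/(r-t)$.*

*Proof.* Since $K\subset F$, we may assume $v\in F$. Put $w=P_Kv$ and $p=\|w\|^2=\langle w,v\rangle$. Let $o_1,\dots,o_{s+\nu-1}$ be an orthonormal basis of $F\cap v^\perp$, and let $\Omega_i=vo_i^\top-o_iv^\top$.

Conjugation by $\exp(\phi\,\Omega_i)$ preserves $F$, $\Pi_0$ and the Haar law of $\Pi'$, and it conjugates $P_K$. Write $\partial_i$ for the derivative in $\phi$ at $0$. The functions $o_i^\top P_Kv$ and $\tau$ have bounded derivatives along these orbits. Invariance of the Haar law therefore gives
$$
\mathbb E\big[\partial_i(o_i^\top P_Kv)+(o_i^\top w)\,\partial_i\log\tau\big]=0 . \tag{9}
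$$
We sum (9) over $i$.

For the first term, $\partial_i(o_i^\top P_Kv)=o_i^\top(\Omega_iP_K-P_K\Omega_i)v=o_i^\top P_Ko_i-p$. Since ${\rm tr}\,P_K=\nu$, the sum is $\nu-(s+\nu)p$.

For the second term, let $R_j=(I-E_j\Pi)^{-1}E_j$, which is symmetric. Then
$$
\partial_i\log\tau=-\sum_j{\rm tr}\big(\Omega_i(\Pi R_j-R_j\Pi)\big),\qquad \sum_i(o_i^\top w)\Omega_i=vw^\top-wv^\top .
$$
Using $\Pi w=w$, the sum is $-2\sum_jw^\top R_j(I-\Pi)v$. Now
$$
R_j(I-\Pi)v=v-z_j,\qquad z_j:=(I-E_j\Pi)^{-1}(I-E_j)v .
$$
Altogether,
$$
(s+\nu)\,\mathbb Ep=\nu-2t\,\mathbb Ep+2\sum_{j=1}^t\mathbb E\langle w,z_j\rangle . \tag{10}
$$

The vector $z_j$ is the vector $z$ of the deterministic query $(E_j,(I-E_j)v)$. Let $\Delta_j$ be the progress of that query. Since $w\in K$ and $\|z_j\|\le2$,
$$
\langle w,z_j\rangle=\langle w,\Pi'z_j\rangle\le2\sqrt{p\,\Delta_j}\le p+\Delta_j .
$$
Substituting into (10) gives $(s+\nu)\mathbb Ep\le\nu+2tL_t$. ∎

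**Lemma B.5.** *For $t<t_*$, we have $L_t\le64\,\alpha_{t+1}+r^{-2}$.*

*Proof.* Consider a non-void query, and condition on a value of $y$ with ${\rm dist}(\hat y,F)\ge1/8$. Every $w\in F\cap(x-y)^\perp$ then satisfies $\|P_{V^+}w\|\ge\|w\|/8$. So there is a vector $\mu\in F^+$ with $\|\mu\|\le8$ and
$$
\langle w,\hat y\rangle=\langle P_{V^+}w,\mu\rangle\qquad\text{for all }w\in F\cap(x-y)^\perp .
$$
The vector $\mu$ depends only on the state, the query and $y$. Taking the supremum over unit $w\in K$ and using (8) gives $\Delta\le\|P_{K^+}\mu\|^2$.

By Lemma B.2, the conditional mean of the right side is at most $64\alpha_{t+1}$. The remaining values of $y$ have probability at most $r^{-2}$ by Lemma B.3, and $\Delta\le1$ always. ∎

Since $t_*\le r/600$, Lemmas B.4 and B.5 together give
$$
L_t\le66\,\nu/r+\tfrac12L_{t+1}\qquad(t<t_*).
$$
We iterate backward from $L_{t_*}\le1$. For $t\le t_*/2$ and large $r$, this yields
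$$
L_t\le132\,\nu/r+2^{-t_*/2}\le133\,\nu/r . \tag{11}
$$

### B.5 Completing the proof

Fix the random bits of the algorithm, and choose $c$ so that $N\le cd$ implies $N+1\le t_*/2$. After the algorithm outputs $\tilde w$, append the query $(0,\tilde w)$.

By Lemma B.2 and induction, the conditional law of $\Pi$ before each query is the law of a state of depth at most $N$. Given the earlier answers, the query is deterministic. Let $\Delta_1,\Delta_2,\dots$ be the progress values, and let $V$ be the final unexplored space.

The appended query ensures $P_V\tilde w=0$. Also $P_{V_0}w^\star\in K_0$ by (5). Applying (8) repeatedly,
$$
\|\tilde w-w^\star\|^2\ge\|P_Vw^\star\|^2\ge\|P_{V_0}w^\star\|^2\prod_i(1-\Delta_i).
$$
We intersect three events.

- By Lemma B.1(b), $\|P_{V_0}w^\star\|\ge c$ with probability at least $0.98$.
- By Lemma B.3 and $K\subset F$, with probability at least $0.99$ every $\Delta_i$ is at most $63/64$. In that case $1-\Delta_i\ge e^{-64\Delta_i}$.
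- By (11) and Markov's inequality, $\sum_i\Delta_i\le C(N+1)\nu/r$ with probability at least $0.95$.

Finally, $\nu/r\le C_1g+2/r$ and $N+1\le r$, so $(N+1)\nu/r\le C_1gN+C$. Hence $\|\tilde w-w^\star\|\ge ce^{-CgN}$ with probability at least $0.9$. Averaging over the random bits proves part 2. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 4.1

### C.1 Upper bound

An eigenvalue $a$ of $A$ corresponds to the eigenvalue $h=a/(a+\lambda)$ of $H$. Assumption 1 gives $|2h-1|\ge\gamma/3$. Take $\psi$ from (F1) with parameters $\gamma/3$ and $\varepsilon/4$, and put
$$
q(h)=\frac12\Big(1+\frac{\psi(2h-1)}{\psi(1)}\Big).
$$
Then $q(0)=0$, $q(1)=1$, and $|q(h)-\mathbf 1\{h\ge1/2\}|\le\varepsilon/2$ on the spectrum of $H$. So $q(H)b$ solves projection with $O(\gamma^{-1}\log(1/\varepsilon))$ calls.

For regression, $p(h)=q(h)/h$ is a polynomial with $p(1)=1$. In terms of the left singular vectors $u_j$ of $X$,
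$$
Xp(H)\theta_0=\sum_jq(h_j)u_ju_j^\top Y,\qquad X\theta_{\rm PCR}=\sum_j\mathbf 1\{h_j\ge1/2\}u_ju_j^\top Y .
$$
The error is thus at most $\varepsilon\|Y\|/2$. Perturb $p$ by at most $\varepsilon/2$ on $[0,1]$, keeping $p(1)=1$, so that all its tail sums are nonzero. By (2), self-distillation realizes the perturbed polynomial.

For the bound $O(d)$, start from $v=b$ or $v=\theta_0$ and compute $v,Hv,H^2v,\dots$. After at most $d$ calls their span is invariant under $H$, and $H$ is known on it. Both targets are functions of $H$ applied to $v$, so they can then be computed exactly.

### C.2 Lower bound

At least one call is always needed. For projection, the designs with $A=(1\pm\gamma)\lambda I$ have targets $b$ and $0$. For regression, take $A=(1+\gamma)\lambda I$ and a nonzero $Y\in{\rm ran}\,X$, and compare $X$ with $-X$. We may therefore assume $d\ge d_0$.

Apply Theorem 3 with $g=50\gamma$, taking $\gamma_0\le\min\{g_0,1\}/50$. Put $T=\Pi-Q$.

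**The spectrum of $T$.** We use the standard geometry of two projections [12]. Since
$$
T^2\Pi=\Pi T^2=\Pi(I-Q)\Pi,
$$
the projection onto $\ker T$ commutes with $\Pi$. Also $\ker T\cap{\rm ran}\,\Pi=\mathcal K$. As $\Pi b=b$, it follows that $P_{\ker T}b=w^\star$.

Suppose $Tv=\zeta v$ with $v\neq0$ and $0<|\zeta|<1$. Then $v'=\Pi v$ is nonzero, since otherwise $Qv=-\zeta v$. Moreover $T^2v'=\zeta^2v'$. Hence $v'\perp\mathcal K$ and ${\rm dist}(v',\mathcal Q)=|\zeta|\|v'\|$. On the event in part 1 of Theorem 3, every nonzero eigenvalue of $T$ therefore has absolute value at least $g$.

**Two designs.** Let $\eta=1/25$ and $a_\pm=1-\eta\pm\gamma\ge0.94$, and define
$$
X_\pm=\sqrt\lambda\begin{pmatrix}\sqrt{a_\pm}\,I\\ \sqrt\eta\,\Pi\\ \sqrt\eta\,(I-Q)\end{pmatrix},\qquad A_\pm=X_\pm^\top X_\pm=\lambda\big((1\pm\gamma)I+\eta T\big).
$$
Both spectra lie in $[0.94\lambda,1.06\lambda]$. Since $\eta g=2\gamma$, both designs satisfy Assumption 1 on the event above. Their threshold projections are $\mathbf 1\{T\ge0\}$ and $\mathbf 1\{T>0\}$, so
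$$
P_{\ge\lambda}(A_+)\,b-P_{\ge\lambda}(A_-)\,b=w^\star . \tag{12}
$$

**Each call is one feedback query.** A product with $X_\pm$ or $X_\pm^\top$ needs one product with $\Pi$. For a penalty $M\succeq0$, the matrix
$$
D=M+\lambda a_\pm I+\lambda\eta(I-Q)
$$
is known, and $D\succeq0.94\lambda I$. Put $E=-\lambda\eta D^{-1}$ and $u=D^{-1}v$, so that $\|E\|<1/20$. Then
$$
z:=(A_\pm+M)^{-1}v=(I-E\Pi)^{-1}u .
$$
The query $(E,u)$ returns $\Pi z$, from which we recover $z=u+E\Pi z$.

**The reduction.** Suppose an algorithm solves projection with $k$ calls. Run it independently on $(X_+,b)$ and $(X_-,b)$, stopping each run after $k$ calls, and subtract the outputs to get $\tilde w$.

If the algorithm solves regression instead, give it the labels $Y=X_\pm b$, which are known because $\Pi b=b$. Then $\theta_{\rm PCR}=P_{\ge\lambda}(A_\pm)b$. Since $A_\pm$ is well conditioned, a successful output is within Euclidean distance $2\varepsilon$ of this vector.

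In both cases, (12) shows that $2k$ feedback queries give $\|\tilde w-w^\star\|\le4\varepsilon$ with probability at least $0.95\cdot(2/3)^2>0.1$. By part 2 of Theorem 3, either $2k>cd$ or $ce^{-100C\gamma k}\le4\varepsilon$. For $\varepsilon\le(c/4)^2$, the second alternative gives $k\ge\log(1/\varepsilon)/(200C\gamma)$. ∎

### C.3 Proof of Corollary 4.1

Apply Theorem 3 with $g=\kappa^{-1/2}$, and put
$$
B=(I-Q)\Pi(I-Q)+Q,\qquad v=(I-Q)b .
$$
A product with $B$ takes one product with $\Pi$. The matrix $B$ is invertible because ${\rm ran}\,\Pi+\mathcal Q=\mathbb R^d$. Its eigenvalues on $\mathcal Q^\perp$ are the nonzero eigenvalues of $\Pi(I-Q)\Pi$. These lie in $[g^2,1]$ on the event in part 1.

Let $z=B^{-1}v$, which lies in $\mathcal Q^\perp$. Then $b-\Pi z\in\mathcal K$ and $\Pi z\perp\mathcal K$. So $w^\star=b-\Pi z$ and $\|z\|_B=\|\Pi z\|\le1$. Given a successful output $\tilde z$, one more query yields $\tilde w=b-\Pi(I-Q)\tilde z$, with
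$$
\|\tilde w-w^\star\|\le\|\tilde z-z\|_B\le\varepsilon .
$$
Part 2 of Theorem 3 now gives the bound. ∎

## Appendix D. Proof of Theorem 2

Let $U=I-2\lambda(A+\lambda I)^{-1}$, so that $U^{-1}=I+2\lambda(A-\lambda I)^{-1}$. With $a=\gamma/3$, the eigenvalues $t$ of $U$ satisfy $a\le|t|\le1$. The number $(t+a/t)/2$ has the sign of $t$, and its absolute value lies in $[\sqrt a,1]$.

Thus $U_1=(U+aU^{-1})/2$ satisfies $P_{\ge\lambda}=(I+{\rm sign}\,U_1)/2$, and a product with $U_1$ takes two calls. Apply (F1) to $U_1$ with parameter $\sqrt a$. ∎

## Appendix E. Proof of Theorem 4

Assume $e_k>0$, since otherwise there is nothing to prove. By Chebyshev's alternation theorem, the error of the best polynomial takes the values $\pm e_k$ alternately at points $h_1<\dots<h_{k+2}$ of $S$. The divided-difference coefficients $\prod_{i\ne j}(h_j-h_i)^{-1}$ alternate in sign and annihilate polynomials of degree at most $k$. Let $\omega_j$ be their absolute values, normalized to sum to one. For every $p$ of degree at most $k$,
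$$
\sum_j\omega_j\big(\varphi(h_j)-p(h_j)\big)^2\ge\Big(\sum_j(-1)^j\omega_j\big(\varphi(h_j)-p(h_j)\big)\Big)^2=e_k^2 . \tag{13}
$$

Let $H_0$ have eigenvalues $h_j$, each with multiplicity at least $\lfloor d/(k+2)\rfloor$. Let $b_0$ have a component $b_j$ of squared norm $\omega_j$ in the $j$th eigenspace. Take $H=OH_0O^\top$ and $b=Ob_0$, with $O$ Haar orthogonal, and $A=\lambda H(I-H)^{-1}$. A call is equivalent to a product with $H$.

We expose $O$ gradually. Let $W$ be the span of $b$ and of all queries and answers so far. Given the restriction of $O^\top$ to $W$, the rest of $O$ is Haar. When the algorithm names a vector with a nonzero component orthogonal to $W$, the image of that component under $O^\top$ has a uniform direction in $(O^\top W)^\perp$. We generate this direction by projecting a fresh standard Gaussian vector. At most $k+1$ such vectors are needed, including one for the output. Answering a query $v$ then adds $H_0O^\top v$ to $O^\top W$.

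Let $\mathcal G_j$ be the span of the components of these $k+1$ Gaussian vectors in the $j$th eigenspace. The space $\bigoplus_j\mathcal G_j$ is invariant under $H_0$. By induction on the calls, $O^\top$ maps the output into $p(H_0)b_0+\bigoplus_j\mathcal G_j$ for some $p$ of degree at most $k$. Its squared error is therefore at least
$$
\sum_j\big(\varphi(h_j)-p(h_j)\big)^2\,{\rm dist}(b_j,\mathcal G_j)^2 .
$$

Each $\mathcal G_j$ is a uniform $(k+1)$-dimensional subspace of its eigenspace. For $d\ge C(k+2)^2/\eta$, (F3) and a union bound show that, with probability at least $0.9$,
$$
{\rm dist}(b_j,\mathcal G_j)^2\ge(1-\eta)\,\omega_j\qquad\text{for all }j.
$$
By (13), the error is then at least $\sqrt{1-\eta}\,e_k\ge(1-\eta)e_k$. Averaging over $O$ gives a fixed instance on which this happens with probability at least $0.9$. ∎
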